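\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtcolorbox{setting}[1]{breakable,colback=black!2,colframe=black!60,
  fonttitle=\bfseries,title={#1}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Risk}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hg}{\widehat g}
\newcommand{\clip}{\operatorname{clip}}

\title{Quadratically Many Samples Suffice:\\
MLPs versus Learned-Metric Kernels on Clustered Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression on $K$ clusters, each with its own predictive direction, separates
neural networks from kernel machines. Abedsoltan, Boix-Adsera, Kalogiannis and
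Belkin proved that empirical risk minimization over multilayer perceptrons
(MLPs) is consistent with $K^7$ samples, while a Recursive Feature Machine
(RFM) supplied with the population feature metric needs super-polynomially
many. We strengthen both sides of this separation. The optimal sample
complexity is $K^2$, up to logarithmic factors, for every bounded nonconstant
Lipschitz link, and an MLP with clipped output attains it. Layer-wise gradient
training from an isotropic initialization produces monosemantic neurons and
learns every such link in polynomial time. It attains the optimal exponent
when the information exponent of the link is at most two. Finally, radial
kernel regression with at least an inverse-polynomial ridge needs
super-polynomially many samples for \emph{every} choice of metric. This covers
RFM with an empirically estimated metric and any number of iterations.
\end{abstract}

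\section{Introduction}

There are two familiar ways to exploit a target that depends on a few linear
measurements of its input. A neural network can turn its weights toward those
measurements. A kernel machine can learn a metric that emphasizes them, as the
Recursive Feature Machine (RFM) does~\cite{rfm}. Abedsoltan, Boix-Adsera,
Kalogiannis and Belkin~\cite{source} gave a model on which the two mechanisms
behave differently. Inputs in $\R^{2K}$ fall into $K$ clusters, and
\[
  f^\star(x)=g(\ip{v_c}{x})\qquad\text{for $x$ in cluster $c$},
\]
where $v_1,\dots,v_K$ are orthonormal and the link $g$ is bounded, Lipschitz
and nonconstant.

Their separation theorem~\cite[Theorem~2]{source} has two halves. Empirical
risk minimization (ERM) over norm-constrained two-layer ReLU networks is
consistent with $K^7$ samples. RFM is inconsistent at every polynomial sample
size, provided that its metric is the regularized average gradient outer
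product (AGOP) of the true target. Three questions remain. How many samples
are actually needed? Can gradient descent find a good network? Does the lower
bound survive when RFM estimates its metric from the data? The last case is
explicitly left outside the theorem in~\cite{source}.

\medskip\noindent\textbf{Main contributions.}
We answer these questions for the same data distribution.

\smallskip\noindent\textbf{(a) Gradient training succeeds.}
A layer-wise procedure on the squared loss learns $f^\star$ in polynomial time,
with width $\widetilde O(K)$ and $\widetilde O(K^{\max\{2,k\}})$ samples
(Theorem~\ref{thm:gd}). Here $k$ is the information exponent of $g$. It equals
one for the sine and for every monotone link.

\smallskip\noindent\textbf{(b) The optimal exponent is two.}
For every link, ERM needs only $\widetilde O(K^2)$ samples once its output is
clipped. Without clipping, the exponent $7$ improves to $3$, and no smaller
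exponent holds for all links and minimizers (Theorem~\ref{thm:erm}). With
$o(K^2)$ samples, no rotation-equivariant method asymptotically beats a
constant predictor (Theorem~\ref{thm:lower}).

\smallskip\noindent\textbf{(c) Learning the metric does not help.}
For every radial kernel and every metric, a consistent predictor has
super-polynomial kernel norm. The same holds for a combination of
$K^{1-\delta}$ different metrics (Theorem~\ref{thm:rfm}).

\begin{center}\small
\begin{tabular}{lll}
\toprule
Samples for consistency & Abedsoltan et al.~\cite{source} & This paper\\
\midrule
Norm-constrained ERM & $O(K^7)$ & $\widetilde O(K^3)$\\
The same, with clipped output & $O(K^7)$ & $\widetilde O(K^2)$\\
Gradient-trained MLP & --- & $\widetilde O(K^{\max\{2,k\}})$\\
Any equivariant method & --- & $\Omega(K^2)$\\
RFM & $K^{\omega(1)}$, population AGOP &
  $K^{\omega(1)}$, any metric, ridge $\ge K^{-O(1)}$\\
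\bottomrule
\end{tabular}
\end{center}

\subsection{Discussion}

A neuron is \emph{monosemantic} if nearly all of its activation comes from one
cluster. This property was observed experimentally in~\cite{source}, and it
has a quantitative role in our proof. Only a $1/K$ fraction of the samples
comes from a given cluster. A neuron that fires everywhere collects gradient
noise from all the other samples too. Silencing it on those samples divides
the noise variance by $K$, which is what lets our analysis reach $K^2$.

The results have limits. As in the separation theorem of~\cite{source}, the
coordinates that identify the cluster are noiseless. Our training procedure is
staged, uses prescribed step sizes, and randomizes some parameters between
stages. We do not analyze joint training of both layers, and we have not
optimized the large logarithmic factors. For $k\ge3$ our gradient bound exceeds
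$K^2$. The kernel lower bound needs some regularization, either a ridge or,
for the Laplace kernel, a lower bound on the metric. For the population AGOP,
the bound of~\cite{source} needs neither and also allows non-radial kernels.

\subsection{Prior Work}

\paragraph{Clustered single-index models.}
The closest work is~\cite{source}, and we know of no later improvement of its
separation theorem. It also proves that neurons align with single clusters
early in population gradient flow, for a cubic link and overlapping clusters.
That result does not bound the risk or the sample size. Kawata et
al.~\cite{kawata} train a mixture of experts on a constant number of clusters
in dimension $d$, using $\widetilde O(d^{k-1})$ samples and an explicit router.
Their negative result for ordinary networks concerns a different target and
algorithm. Cornacchia and Massouli\'e~\cite{cm} study shallow networks when the
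input features form a fixed number of clusters.

\paragraph{Layer-wise feature learning.}
Taking large first-layer steps, randomizing the biases and then fitting the
readout is an established scheme~\cite{dls,ba,leap}, and we follow it. The
information exponent and the rate $\widetilde O(d^{\max\{1,k-1\}})$ for one
single-index model are from~\cite{bgj}. Theorem~\ref{thm:gd} matches this rate
per cluster. Oko et al.~\cite{oko} and Ren and Lee~\cite{renlee} learn sums of
many ridge functions by following favorably initialized neurons, an idea we
also use. Their inputs come from one Gaussian, so nothing has to be routed.

\paragraph{Limits of kernel methods.}
Lower bounds such as~\cite{ys,gmmm} fix the kernel before the target is chosen.
The bound in~\cite{source} uses the fact that the population AGOP is isotropic
on the predictive coordinates. An empirical AGOP is not isotropic, and it can
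reveal the relevant directions of a multi-index target~\cite{zhu}. We replace
the symmetry argument by a deterministic inequality that holds for all metrics.

\paragraph{Statistical tools.}
Our ERM bounds combine the approximating network of~\cite{source} with
optimistic rates~\cite{sst} and pseudodimension estimates~\cite{bhlm}. Lower
bounds through equivariance appear in~\cite{ng,lza,symmetry}. Bounding an
estimation error by a second moment of the likelihood ratio is a standard
method; see~\cite{banks}.

\subsection{Paper Structure}
Section~\ref{sec:prelim} fixes the model and notation.
Section~\ref{sec:theory} states the four theorems, each with a proof sketch.
Appendix~\ref{app} contains the full proofs.

\section{Preliminaries}\label{sec:prelim}

We split $\R^d$, $d=2K$, into a \emph{routing block} and a \emph{predictive
block} of $K$ coordinates each. A vector $u$ of the predictive block is
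identified with $(0,u)\in\R^d$.

\begin{setting}{Data Setting --- Clusters with noiseless routing}
Let $\mu_c=(e_c,0)$, and let $v_1,\dots,v_K$ be the columns of a matrix
$V\in O(K)$. Fix a nonconstant $L$-Lipschitz link $g$ with $|g|\le G_0$, not
depending on $K$. Samples are independent copies of $(x,y)$, where
\[
  c\sim\operatorname{Unif}([K]),\qquad z\sim\mathcal N(0,I_K),\qquad
  x=(e_c,z),\qquad y=f^\star(x)=g(\ip{v_c}{z}),
\]
and $c,z$ are independent.
\end{setting}

The case $V=I_K$ is Data Setting~2 of~\cite{source}. The risk of a predictor is
$\Risk(f)=\E_x(f(x)-f^\star(x))^2$. An estimator is \emph{consistent} if its
expected risk tends to zero as $K\to\infty$.

Let $G$ be a standard normal variable, with density $\varphi$ and upper tail
$\bar\Phi$. Let $h_r$ be the orthonormal Hermite polynomials and
$\widehat F_r=\E[F(G)h_r(G)]$. For unit vectors $u,v$ and square-integrable
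$F,S$,
\begin{equation}\label{eq:hermite}
  \E\bigl[F(\ip uz)S(\ip vz)\bigr]
  =\sum_{r\ge0}\widehat F_r\widehat S_r\ip uv^r .
\end{equation}
The \emph{information exponent} of $g$ is $k=\min\{r\ge1:\hg_r\ne0\}$. As noted
in~\cite{source}, infinitely many $\hg_r$ are nonzero, since $g$ is not a
polynomial.

\paragraph{Networks.}
With $\phi(t)=\max\{t,0\}$ and the convention $\phi'(t)=\one\{t>0\}$, a
two-layer MLP is
\[
  f(x)=\ip a{H(x)}=a_0+\sum_{j=1}^m a_jH_j(x),\qquad
  H_0=1,\qquad H_j(x)=\phi(\ip{w_j}x+\beta_j).
\]
The biases add no expressive power, because $\sum_c\ip{\mu_c}x=1$ on the
support of the data. Following~\cite{source}, the \emph{monosemanticity score}
of neuron $j$ for cluster $c$ is
$\E[H_j^2\mid c]/\sum_{c'}\E[H_j^2\mid c']$.

\paragraph{Conventions.}
Throughout, $K$ is sufficiently large. The constant $C$ and the constants in
$O,\Omega,\lesssim,\gtrsim$ may depend on $g$ and on fixed exponents, but not on
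$K$ or $V$. For vectors, $O(\cdot)$ refers to the Euclidean norm. A tilde hides
powers of $\log K$.

\section{Theory}\label{sec:theory}

Theorems~\ref{thm:gd} and~\ref{thm:erm} are upper bounds for MLPs.
Theorem~\ref{thm:lower} shows that the exponent two is optimal, and
Theorem~\ref{thm:rfm} treats kernels with a learned metric.

\subsection{Gradient Training Produces Monosemantic Neurons and Learns the Target}

The following procedure is given neither the cluster labels nor the splitting
of the coordinates into blocks. It needs only an upper bound $\kappa$ on the
information exponent.

\begin{setting}{Training Setup 1 --- Layer-wise gradient descent}
Fix a constant $\kappa\ge2$ and an accuracy parameter $P$ with
$\log K\le P\le K^{1/14}$. Put
\[
  m=\lceil KP^{11}\rceil,\quad N=\lceil K^\kappa P^{21}\rceil,\quad
  T=\lceil\log_2K\rceil,\quad \alpha=N^{-3},\quad \Lambda=17mP^4 .
\]
Split $n=(T+3)N$ samples into batches of size $N$. The loss is
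$\frac12(f(x)-y)^2$. Every step in Stages~1 and~2 uses its average
$\widehat{\mathcal L}$ over a new batch.

\smallskip\textbf{Stage 1.} Take one gradient step on the $w_j$ and $a_0$, with
step size $\sqrt{2\pi K}/(\alpha N)$ for the $w_j$ and $1$ for $a_0$.

\smallskip\textbf{Stage 2.} Give $a_1,\dots,a_m$ independent uniform signs.
Take $T+1$ normalized steps
\[
  w_j\leftarrow w_j-\eta\,
  \nabla_{w_j}\widehat{\mathcal L}/\|\nabla_{w_j}\widehat{\mathcal L}\|,
  \qquad j\in[m],
\]
with $\eta=P^{-7}$ in the first $T$ steps and $\eta=P^{-2}$ in the last. A
neuron with zero gradient does not move.

\smallskip\textbf{Stage 3.} Subtract $P^{-2}t_j$ from $\beta_j$, where the $t_j$
are independent and uniform on $[-\sqrt P,\sqrt P]$. Reset $a$ to zero and make
one pass of single-sample SGD on $a$ over the last batch, with step size
$1/\max\{\Lambda,\|H(x)\|^2\}$ at the sample $x$. The output
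$\widehat f_{\rm GD}$ uses the average of the $N$ iterates at which gradients
were evaluated.
\end{setting}

\begin{setting}{Initialization --- Isotropic weights and a large output bias}
Let $\theta$ solve $\bar\Phi(\theta)=1/K$. Draw $w_j\sim\mathcal N(0,I_d)$
independently, and set $\beta_j=-\theta$ and $a_j=\alpha$ for $j\in[m]$. Set
$a_0=N$.
\end{setting}

\begin{theorem}[Gradient-trained MLPs are sample efficient]\label{thm:gd}
If $\kappa\ge\max\{2,k\}$, then Training Setup~1 uses $n=O(K^\kappa P^{22})$
samples and $O(nmd)$ arithmetic operations, and
\[
  \E\,\Risk(\widehat f_{\rm GD})\le C/P .
\]
With probability $1-e^{-\Omega(P^2)}$, every cluster $c$ has at least $P$
neurons whose monosemanticity score for $c$ is $1-e^{-\Omega(P^2)}$ and whose
predictive block makes an angle $O(P^{-2})$ with $v_c$.

In particular, $P=\log K$ gives consistency with width $\widetilde O(K)$ and
$n=\widetilde O(K^{\max\{2,k\}})$.
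\end{theorem}

The output of this network is not clipped. At initialization all
monosemanticity scores are $(1+o(1))/K$ with high probability, so the
selectivity is created by training. The proof follows a fraction of order
$P^{-8}$ of the neurons, up to logarithms. Their routing weights stay close to
their random initial values, and we do not claim that these align with $\mu_c$.

The analysis of Stages~1 and~2 does not use the Lipschitz property. One may
therefore replace $y$ in those stages by a bounded function of $y$ with
positive variance. Then $k$ becomes the information exponent of the transformed
link, as in the theory of the generative exponent~\cite{generative}.

\paragraph{Proof sketch.}
Write $w=(b,u)$, so that the preactivation on cluster $c$ is
$b_c-\theta+\ip uz$. Initially $\|u\|\approx\sqrt K$, which swamps the routing
weights. The large output bias makes Stage~1 a descent step on the mean
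activation, similar in effect to the sparsity penalty used
in~\cite{bricken}. This step shortens $u$ by $\sqrt K$, but it changes each
$b_c$ by only $O(K^{-1/2})$ because each cluster is rare. For many neurons $u$
nearly vanishes, and the choice of $\theta$ leaves exactly one cluster on which
they can fire.

Such a neuron faces an ordinary single-index problem. Each short step doubles
its overlap with $v_c$ until that overlap is of order $P^{-3}$, and the long
step then points along $v_c$. These steps are too small to reactivate other
clusters. The perturbed biases supply the knots of a piecewise linear
approximation of $g$, and the readout problem is convex. See
Appendix~\ref{app:gd}.

\subsection{Empirical Risk Minimization Reaches the Exponent Two for Every Link}

If computation is free, the dependence on the information exponent disappears.

\begin{setting}{Training Setup 2 --- Norm-constrained ERM}
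As in~\cite{source}, let $\mathcal F_{B,m}$ consist of the networks
$\sum_{j=1}^ma_j\phi(\ip{w_j}x)$ with $\frac12\sum_j(a_j^2+\|w_j\|^2)\le B$.
Let $\widehat f_{\rm ERM}$ be any measurably chosen minimizer of
$\widehat\Risk(f)=\frac1n\sum_i(f(x_i)-y_i)^2$ over $\mathcal F_{B,m}$. Write
$\clip f$ for the pointwise projection of $f$ onto $[-G_0,G_0]$.
\end{setting}

\begin{theorem}[Sample complexity of ERM]\label{thm:erm}
Let $J$ be an integer with $C\le J\le K$, let $n\ge K$, and put $B=KJ^2$.
\begin{enumerate}
\item[(a)] For $m=K(2J+1)$,
\[
  \E\,\Risk(\clip\widehat f_{\rm ERM})\lesssim\frac1J+\frac{JK^2\log^4n}{n}.
\]
\item[(b)] For every $m\ge K(2J+1)$,
\[
  \E\,\Risk(\widehat f_{\rm ERM})\lesssim\frac1J+\frac{J^4K^3\log^4n}{n}.
\]
\end{enumerate}
With $J=\lceil\log K\rceil$, these estimators are consistent for
$n\ge K^2\log^6K$ and $n\ge K^3\log^9K$, respectively. The exponent in~(b) is
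sharp:
\begin{enumerate}
\item[(c)] Let $g(t)=\phi(t)-\phi(t-1)$, and take any $B\ge4K$, $m\ge2K+2$ and
$n\le K^3/\log^5K$. With probability tending to one, some minimizer of
$\widehat\Risk$ over $\mathcal F_{B,m}$ has risk $\Omega(1)$.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.}
The target has an approximant with $O(KJ)$ neurons and risk $O(1/J)$. When the
training error is small, the squared loss admits a generalization bound that
is quadratic in the Rademacher complexity. We control that complexity by the
number of parameters in~(a) and by the norm in~(b). For~(c), the unused norm
budget pays for a tall ramp on a halfspace of one cluster that contains no
training point. See Appendix~\ref{app:erm}.

\subsection{Every Equivariant Method Needs Quadratically Many Samples}

A lower bound must exclude rules that have $V$ built in. Call a possibly
randomized learning rule \emph{equivariant} if rotating the predictive block of
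all training inputs by $U\in O(K)$ changes the law of its output from that of
$\widehat f$ to that of $\widehat f\circ U^{-1}$. Training Setup~1 is
equivariant. So is Training Setup~2, with or without clipping, if ties are
broken in a uniformly random orthonormal basis.

\begin{theorem}[Quadratic lower bound]\label{thm:lower}
Let $V$ be Haar distributed on $O(K)$. Every learning rule, even one that knows
$g$ and the cluster labels, satisfies
\[
  \E\,\Risk(\widehat f)\ge\operatorname{Var}(g(G))
  \Bigl(1-\frac{200\,n}{K^2}-\frac{18}{\sqrt K}\Bigr).
\]
An equivariant rule satisfies this bound for each fixed $V$, including $V=I_K$.
\end{theorem}

\paragraph{Proof sketch.}
The labels are noiseless and orthogonality couples the clusters, so we work
with the posterior of the whole matrix $V$. A second-moment computation shows
that two posterior draws have nearly orthogonal $c$th columns for most $c$
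when $n\ll K^2$. The estimate is uniform in an auxiliary noise level, which we
then send to zero. See Appendix~\ref{app:lower}.

\subsection{The Gap Persists for Every Learned Metric}

We now let the kernel method choose its metric in any way, including with
knowledge of $f^\star$.

\begin{setting}{Training Setup 3 --- Radial kernels with arbitrary metrics}
Let $M_1,\dots,M_Q$ be positive semidefinite $d\times d$ matrices. Let
$\nu_1,\dots,\nu_Q$ be nonnegative measures on $[0,\infty)$ whose masses sum to
one. Define
\[
  \mathcal K(x,x')=\sum_{l=1}^Q\int e^{-s(x-x')^\top M_l(x-x')}\,d\nu_l(s),
\]
with reproducing kernel Hilbert space $\mathcal H$. Kernel ridge regression on
the sample $(X,Y)$ returns
\[
  \widehat f_{\rm Ker}=\mathcal K(\cdot,X)\bigl(\mathcal K(X,X)+\lambda I_n\bigr)^{-1}Y .
\]
The $M_l$, the $\nu_l$ and $\lambda$ may depend arbitrarily on the sample and
the target.
\end{setting}

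By Schoenberg's theorem~\cite{schoenberg}, $Q=1$ covers every normalized
continuous radial profile that is positive definite in all dimensions. The
Laplace, Gaussian and Mat\'ern kernels are examples. Bandwidths are absorbed
into the metric. Every iterate of RFM with such a kernel has this form,
whatever estimate or matrix power of the AGOP it uses.

\begin{theorem}[Lower bound for all metrics]\label{thm:rfm}
For every kernel in Training Setup~3 and every $f\in\mathcal H$,
\begin{equation}\label{eq:rfm}
  \Risk(f)\ge\sum_{r\ge2}
  \Bigl(|\hg_r|^{2/r}-\frac{2rQ}{K}\|f\|_{\mathcal H}^{2/r}\Bigr)_+^r .
\end{equation}
Fix $A\ge1$ and $\delta\in(0,1]$, and let $n\le K^A$ and $Q\le K^{1-\delta}$.
Suppose that either
\begin{enumerate}
\item[(i)] $\lambda\ge K^{-A}$, or
\item[(ii)] $\lambda\ge0$ and $\mathcal K(x,x')=e^{-\|M^{1/2}(x-x')\|}$ with
$M\succeq K^{-A}I_d$.
\end{enumerate}
Then
\[
  \liminf_{K\to\infty}\E\,\Risk(\widehat f_{\rm Ker})
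  \ge\sum_{r>2A/\delta}\hg_r^{\,2}>0 .
\]
\end{theorem}

Two examples show why the assumptions on the kernel are present. First, $Q=K$
metrics permit approximation with polynomial norm. Average the Gaussian kernels
with metrics $v_cv_c^\top+\sum_{c'}\mu_{c'}\mu_{c'}^\top$, $c\in[K]$. For any
fixed $q$ in the one-dimensional Gaussian kernel space, the function
$(e_c,z)\mapsto q(\ip{v_c}z)$ then has norm $O(K)$.

Second, \eqref{eq:rfm} fails for general rotationally invariant kernels. The
linear map $S(e_c,z)=(v_c+\epsilon z)/\sqrt{2\epsilon}$ satisfies
$\|Sx\|^2=1/(2\epsilon)+\ip{v_c}z+\epsilon\|z\|^2/2$. For $\epsilon=K^{-2}$, the
kernel $\exp(-|\|Sx\|^2-\|Sx'\|^2|)$ is thus a one-dimensional Laplace kernel
in a variable within $O(1/K)$ of the true index in $L^2$. It reaches any fixed
accuracy with a norm that does not grow with $K$.

\paragraph{Proof sketch.}
By translation invariance, the kernel looks the same inside every cluster. For
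one Gaussian scale, we compute how large the $r$th Hermite coefficient along
$v_c$ can be on the unit ball of its kernel space. Stretching the metric along
$v_c$ raises a factor specific to $c$ and lowers a determinant shared by all
clusters. Integrating this tradeoff over scales shows that the $(2/r)$th powers
of the $K$ coefficients sum to at most $2r$ per metric. For the target this sum
is $K|\hg_r|^{2/r}$. See Appendix~\ref{app:rfm}.

\appendix
\section{Proofs for Section~\ref{sec:theory}}\label{app}

\subsection{Proof of Theorem~\ref{thm:gd}}\label{app:gd}

We deduce the theorem from Lemmas~\ref{lem:contract}--\ref{lem:sgd} and prove
those afterwards. An event holds \emph{with overwhelming probability} (w.o.p.)
if it fails with probability $e^{-\Omega(P^2)}$. Since $P\ge\log K$, this is
preserved by union bounds over $K^{O(1)}$ events. Put $s=P^{-4}$. We will use
\[
  K^{-1/2}\le P^{-7},\qquad m\le K^2\le N,\qquad T\le2P,\qquad
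  1\le\theta\le\sqrt{2\log K}.
\]
For one neuron write $w=(b,u)$ and $\bar u=u/\|u\|$. Let $\tau_0\ge1$ be the
constant in Lemma~\ref{lem:gradient}. Neuron $j$ is a \emph{candidate} for
cluster $c$ if its sign in Stage~2 is the sign of $\hg_k$ and its initial
weights satisfy
\begin{equation}\label{eq:candidate}
\begin{gathered}
  \|u\|-\sqrt K\in[2s,3s],\qquad \sqrt K\ip{\bar u}{v_c}\in[2,3],\\
  \theta-b_c\in[6\tau_0s,7\tau_0s],\qquad
  \theta-b_{c'}\ge1/P\quad\text{for all }c'\ne c .
\end{gathered}
\end{equation}
A neuron is a candidate for at most one cluster.

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Divide $[-\sqrt P,\sqrt P]$ into $\lceil P\rceil$ equal intervals. By
Lemma~\ref{lem:coverage}, w.o.p.\ we can select, for each cluster and each
interval, a candidate whose $t_j$ lies in that interval.

Let $j$ be selected for $c$. Lemma~\ref{lem:align} gives the claimed angle. It
also shows that on cluster $c$,
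\begin{equation}\label{eq:own}
  P^2H_j(x)=\phi\bigl(\ip{v_c+\Delta}z-t_j+\Delta_0\bigr),\qquad
  \|\Delta\|+|\Delta_0|=O(P^{-2}),
\end{equation}
where $\Delta,\Delta_0$ do not depend on $x$. On any other cluster the
preactivation is at most $-1/(2P)+\ip uz$, with $\|u\|\le2P^{-2}$. Hence
\begin{equation}\label{eq:other}
  \E[H_j^2\mid c']\le\E\bigl[G^2\one\{G>P/4\}\bigr]=e^{-\Omega(P^2)},
  \qquad c'\ne c .
\end{equation}
By~\eqref{eq:own}, $\E[H_j^2\mid c]\ge P^{-4}\bar\Phi(2\sqrt P)=e^{-O(P)}$. This
proves the claim about monosemanticity scores.

For each $c$, apply Lemma~\ref{lem:interp} to the knots $t_j$ of its selected
neurons. The resulting function has the form
$g(-\sqrt P)+\sum_j\gamma_j\phi(t-t_j)$ with $|\gamma_j|\le2L$. Define
$a^\star_0=g(-\sqrt P)$, put $a_j^\star=P^2\gamma_j$ for selected neurons, and
put $a_j^\star=0$ otherwise. On each cluster, the $L^2$ error of
$\ip{a^\star}H$ has three parts. Interpolation contributes $O(P^{-1/2})$. The
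perturbations in~\eqref{eq:own} contribute $O(P\cdot P^{-2})$. The neurons of
other clusters contribute $O(KP^3)e^{-\Omega(P^2)}$ by~\eqref{eq:other}. Thus
\[
  \Risk(\ip{a^\star}H)=O(1/P),\qquad \|a^\star\|^2=O(KP^5).
\]
On the exceptional event put $a^\star=0$, whose risk is at most $G_0^2$. Since
$\Lambda=O(KP^{15})$ and $N\ge K^2P^{21}$, Lemma~\ref{lem:sgd} gives
$\E\,\Risk(\widehat f_{\rm GD})=O(1/P)$. Each sample is processed once, at cost
$O(md)$.
\end{proof}

\subsubsection{The First Step Exposes the Routing Weights}

We record a form of Bernstein's inequality. Let $\xi(x)$ be bounded by a
constant and supported on an event of probability at most $p\in\{1,1/K\}$. Let
$Z$ be a coordinate of $x$ in the basis $\mu_1,\dots,\mu_K,v_1,\dots,v_K$, and
suppose that the event depends only on the cluster. Then
$\E|\xi Z|^r\le pC^rr!$ for all $r\ge2$. A batch mean of $\xi Z$ therefore
deviates by more than $t$ with probability at most
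$2\exp(-\Omega(\min\{Nt^2/p,Nt\}))$. In particular, w.o.p.
\begin{equation}\label{eq:bernstein}
  \Bigl|\frac1N\sum_{i=1}^N\xi(x_i)Z_i-\E[\xi Z]\Bigr|\le P\sqrt{p/N}.
\end{equation}
We apply this conditionally on everything that precedes the current batch.

W.o.p.\ all training inputs have norm $O(\sqrt K)$. As long as all
$\|w_j\|=O(\sqrt K)$, the inputs used in Stages~1 and~2 then satisfy
\begin{equation}\label{eq:hidden}
  |f(x_i)-a_0|=O(\alpha mK)=O(N^{-3/2}).
\end{equation}

\begin{lemma}[Contraction of the predictive block]\label{lem:contract}
W.o.p., Stage~1 sends the weights $(b,u)$ of every neuron to $(b^+,u^+)$, where
\[
  \|b^+-b\|_\infty=O(K^{-1/2}),\qquad
  u^+=\bigl(\|u\|-\sqrt K+O(P^{-5})\bigr)\bar u+\zeta,
\]
and $\max_c|\ip\zeta{v_c}|=O(P^{-9}K^{-1/2})$. It sends $a_0$ to
$\hg_0+O(P/\sqrt N)$. From then on all neurons satisfy $\|b\|_\infty\le3P$,
$\|u\|\le3P$ and $\|w\|=O(\sqrt K)$.
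\end{lemma}

\begin{proof}
W.o.p.\ all initial weights satisfy $\|b\|_\infty\le P$, $\|b\|\le2\sqrt K$ and
$|\|u\|-\sqrt K|\le P$. By~\eqref{eq:hidden}, $(f(x_i)-y_i)/N=1+O(1/N)$, so
\[
  w^+=w-\frac{\sqrt{2\pi K}}N\sum_i\one\{\ip w{x_i}>\theta\}\,x_i+O(K/N).
\]
By~\eqref{eq:bernstein}, each cluster holds at most $2N/K$ samples. This gives
the bound on $b^+-b$. For the predictive block,
\[
  \sqrt{2\pi K}\,\E\bigl[\one\{\ip wx>\theta\}z\bigr]
  =\frac{\sqrt{2\pi K}}K\sum_c\varphi\Bigl(\frac{\theta-b_c}{\|u\|}\Bigr)\bar u
  =\sqrt K\bigl(1+O(P^2/K)\bigr)\bar u ,
\]
and $P^2/\sqrt K\le P^{-5}$. By~\eqref{eq:bernstein} with $p=1$, the remaining
error in each coordinate is $O(P\sqrt{K/N}+K/N)=O(P^{-9}K^{-1/2})$.

The new output bias is the batch mean of $y_i-(f(x_i)-a_0)$, which is
$\hg_0+O(P/\sqrt N)$ by~\eqref{eq:bernstein} and~\eqref{eq:hidden}. The last
claim holds because Stage~2 moves each $w_j$ a total distance less than one.
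\end{proof}

\begin{lemma}[Candidates cover all clusters and knots]\label{lem:coverage}
Divide $[-\sqrt P,\sqrt P]$ into $\lceil P\rceil$ equal intervals. W.o.p., for
every cluster $c$ and every interval $I$, some candidate for $c$ has $t_j\in I$.
\end{lemma}

\begin{proof}
The four conditions in~\eqref{eq:candidate}, the sign condition and the event
$t_j\in I$ are independent. By Stirling's formula, the density of $\|u\|$ is
bounded below on $[\sqrt K,\sqrt K+1]$, so the first condition has probability
$\Omega(s)$. The second has probability $\Omega(1)$, since
$\sqrt K\ip{\bar u}{v_c}$ converges in law to $G$.

Mills' inequalities give $1/K\le\varphi(\theta)\le2\theta/K$. The third
condition thus has probability at least $\tau_0s\varphi(\theta)\ge s/K$. Since
$\theta/P\to0$,
\[
  \bar\Phi(\theta-1/P)\le1/K+e^{\theta/P}\varphi(\theta)/P\le2/K ,
\]
so the fourth has probability at least $(1-2/K)^{K-1}=\Omega(1)$.

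Each neuron therefore serves a given pair $(c,I)$ with probability
$\Omega(P^{-9}/K)$, independently of the others. The pair is missed with
probability $\exp(-\Omega(mP^{-9}/K))=e^{-\Omega(P^2)}$. Take a union bound.
\end{proof}

\subsubsection{Each Candidate Recovers Its Predictive Direction}

\begin{lemma}[Gradient within one cluster]\label{lem:gradient}
Let $g_\circ=g-\hg_0$. There are a constant $\tau_0\ge1$ and a continuous
positive function $\tau\mapsto A_\tau$ on $[\tau_0,8\tau_0]$ with the following
property. Uniformly over $\tau$ in this interval and unit vectors $\bar u,v$
with $\rho=\ip{\bar u}v\in(0,1/2]$,
\begin{align*}
  \E\bigl[g_\circ(\ip vz)\one\{\ip{\bar u}z>\tau\}\bigr]&=O(\rho^k),\\
  \E\bigl[g_\circ(\ip vz)\one\{\ip{\bar u}z>\tau\}\,z\bigr]
  &=\hg_kA_\tau\rho^{k-1}v+O(\rho^k).
\end{align*}
\end{lemma}

\begin{proof}
The Hermite coefficients of $\one\{\cdot>\tau\}$ are $S_0(\tau)=\bar\Phi(\tau)$
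and $S_r(\tau)=h_{r-1}(\tau)\varphi(\tau)/\sqrt r$ for $r\ge1$. Choose
$\tau_0\ge1$ so that $S_{k-1}>0$ on $[\tau_0,\infty)$, and put
$A_\tau=\sqrt k\,S_{k-1}(\tau)$.

The expansion of $g_\circ$ starts at order $k$, so~\eqref{eq:hermite} and
Cauchy--Schwarz give the first claim. Let $\Gamma$ be the second expectation.
It lies in $\operatorname{span}\{\bar u,v\}$. The same argument, with
$t\one\{t>\tau\}$ in place of the indicator, gives
$\ip\Gamma{\bar u}=O(\rho^k)$. Since
$th_r=\sqrt{r+1}\,h_{r+1}+\sqrt r\,h_{r-1}$, the expansion of $tg_\circ(t)$
starts with $\sqrt k\,\hg_kh_{k-1}$. Hence
$\ip\Gamma v=\hg_kA_\tau\rho^{k-1}+O(\rho^k)$. The vector
$\Gamma-\hg_kA_\tau\rho^{k-1}v$ thus has inner product $O(\rho^k)$ with both
$\bar u$ and $v$. As $\rho\le1/2$, its norm is $O(\rho^k)$.
\end{proof}

\begin{lemma}[Alignment]\label{lem:align}
W.o.p., at the end of Stage~2, every candidate for every cluster $c$ satisfies
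\[
  u=P^{-2}v_c+O(P^{-4}),\qquad b_c-\theta=O(P^{-4}),\qquad
  b_{c'}-\theta\le-\frac3{4P}\quad(c'\ne c).
\]
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{lem:contract} and fix a candidate. For its
current weights put
\[
  q=\ip u{v_c},\qquad \rho=q/\|u\|,\qquad \tau=(\theta-b_c)/\|u\|.
\]
After Stage~1, $\|u\|\in[2s-o(s),3s+o(s)]$ and $\sqrt Kq\in[3s,10s]$, and each
routing weight has moved by $o(s)$. The $T$ short steps move $w$ by at most
$TP^{-7}\le2sP^{-2}$ in total. So before each of the $T+1$ steps,
\begin{equation}\label{eq:invariant}
  s\le\|u\|\le4s,\qquad \tau\in[\tau_0,8\tau_0],\qquad |\rho|\le3P^{-2},\qquad
  \theta-b_{c'}\ge1/P-s\quad(c'\ne c).
\end{equation}
We show by induction that $q$ increases at each short step. We may thus assume
that $q\ge3s/\sqrt K$, and hence $\sqrt K\rho\ge3/4$, before the current step.

\emph{The direction of one step.} The neuron moves in the direction of
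\[
  D=\operatorname{sign}(\hg_k)\,\frac KN\sum_i
  \bigl(y_i-f(x_i)\bigr)\one\{\ip w{x_i}>\theta\}\,x_i .
\]
By~\eqref{eq:invariant}, it fires on a sample from another cluster with
probability at most $\bar\Phi(P^3/8)$. W.o.p.\ we may therefore restrict the sum
to cluster $c$.

Put $\epsilon=P\sqrt{K/N}$. We make three replacements, each of which changes
every coordinate of $D$, in the basis $(\mu_{c'},v_{c'})_{c'}$, by
$O(\epsilon)$. First replace $f(x_i)$ by $a_0$, at a cost $O((K/N)^{3/2})$
by~\eqref{eq:hidden}. Next replace the batch mean by its expectation,
using~\eqref{eq:bernstein} with $p=1/K$. Finally replace $a_0$ by $\hg_0$ in
that expectation, at a cost $O(P/\sqrt N)$. Lemma~\ref{lem:gradient} now gives
\[
  D=|\hg_k|A_\tau\rho^{k-1}v_c+O(\rho^k)+\zeta,
\]
where every coordinate of $\zeta$ is $O(\epsilon)$. Since
$\kappa\ge\max\{2,k\}$ and $\sqrt K\rho\ge3/4$,
\[
  \frac{\epsilon}{\rho^{k-1}}\le\frac{\epsilon}{\rho^{\kappa-1}}
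  \le\frac{P^{-9}}{(\sqrt K\rho)^{\kappa-1}}\lesssim\frac{P^{-9}}{\sqrt K\rho}.
\]
So $D$ is a positive multiple of $v_c+\mathcal E$, where
\begin{equation}\label{eq:direction}
  |\ip{\mathcal E}{v_c}|\lesssim\rho+P^{-9}=o(1),\qquad
  \|\mathcal E\|\lesssim\rho+P^{-9}/\rho .
\end{equation}

\emph{The short steps.} By~\eqref{eq:direction}, there is a constant
$\gamma>0$ with $\ip D{v_c}/\|D\|\ge\gamma\min\{1,P^9\rho\}$. Since
$\rho\ge P^4q/4$, a short step increases $q$ by at least
\[
  \gamma P^{-7}\min\{1,P^{13}q/4\}\ge\min\{\gamma P^{-7},q\}.
\]
This closes the induction. As $2^T\ge K$, after the short steps
$q\ge\min\{\gamma P^{-7},3s\sqrt K\}=\gamma P^{-7}$, so $\rho\gtrsim P^{-3}$.

\emph{The long step.} Now~\eqref{eq:invariant} and~\eqref{eq:direction} give
$\|\mathcal E\|=O(P^{-2})$. The last step therefore adds
$P^{-2}v_c+O(P^{-4})$ to $w$. Together with~\eqref{eq:invariant}, this gives
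the three estimates. A union bound over neurons and steps finishes the proof.
\end{proof}

\subsubsection{Fitting the Readout}

\begin{lemma}[Piecewise linear approximation]\label{lem:interp}
Let $P\ge1$, and let the points $t_0<\dots<t_\ell$ of $[-\sqrt P,\sqrt P]$ cut
this interval into pieces of length at most $4/\sqrt P$. There are
$\sigma_i\in[-L,L]$ such that
\[
  \widetilde g(t)=g(-\sqrt P)+\sum_{i=1}^\ell
  \sigma_i\bigl(\phi(t-t_{i-1})-\phi(t-t_i)\bigr)
\]
satisfies $\E(\widetilde g(G)-g(G))^2=O(1/P)$.
\end{lemma}

\begin{proof}
Let $\sigma_i$ be the slope of the chord of $g$ over $[t_{i-1},t_i]$. Up to the
constant $g(-\sqrt P)-g(t_0)=O(P^{-1/2})$, the function $\widetilde g$ is the
linear interpolant of $g$, extended by constants. The error is $O(P^{-1/2})$ on
$[-\sqrt P,\sqrt P]$. It is $O(1)$ on the complement, whose Gaussian measure is
at most $2e^{-P/2}$.
\end{proof}

The next lemma adapts the usual regret bound for a smooth loss (see~\cite{sst})
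to unbounded features.

\begin{lemma}[One pass of SGD]\label{lem:sgd}
For every random vector $a^\star$ determined before the last batch is drawn,
\[
  \E\,\Risk(\widehat f_{\rm GD})\le4\,\E\,\Risk(\ip{a^\star}H)
  +\frac{2\Lambda\,\E\|a^\star\|^2}{N}+e^{-\Omega(P^2)} .
\]
\end{lemma}

\begin{proof}
Let $a^1=0,a^2,\dots$ be the iterates and $\eta_i$ the step sizes. Put
$r_i=\ip{a^i}{H(x_i)}-y_i$ and $r_i^\star=\ip{a^\star}{H(x_i)}-y_i$. Since
$\eta_i\|H(x_i)\|^2\le1$,
\begin{equation}\label{eq:regret}
  \|a^{i+1}-a^\star\|^2-\|a^i-a^\star\|^2
  \le-2\eta_ir_i(r_i-r_i^\star)+\eta_ir_i^2
  \le-\tfrac12\eta_ir_i^2+2\eta_i(r_i^\star)^2 .
\end{equation}
We have $\eta_i\le1/\Lambda$, with equality on
$\mathcal A_i=\{\|H(x_i)\|^2\le\Lambda\}$. Summing over $i$ gives
\[
  \sum_ir_i^2\one_{\mathcal A_i}\le2\Lambda\|a^\star\|^2+4\sum_i(r_i^\star)^2 .
\]

By Lemma~\ref{lem:contract} and a Gaussian tail bound, w.o.p.\
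$H_j(x_i)\le4P^2$ for all $j$. So $\mathcal A_i$ holds w.o.p.
Inequality~\eqref{eq:regret} with $0$ in place of $a^\star$ gives
$\|a^i\|^2\le2NG_0^2$, and hence $r_i^2\lesssim N\|H(x_i)\|^2$ always. By the
update rules, $\|H(x_i)\|$ is bounded by a fixed polynomial in $K$ and the
largest norm of an initial weight or training input. Thus
$\E r_i^4\le K^{O(1)}$, and Cauchy--Schwarz gives
$\E[r_i^2\one_{\mathcal A_i^c}]=e^{-\Omega(P^2)}$.

Finally, $x_i$ is independent of $(a^i,a^\star,H)$. Hence
$\E(r_i^\star)^2=\E\,\Risk(\ip{a^\star}H)$, and convexity gives
$\E\,\Risk(\widehat f_{\rm GD})\le\frac1N\sum_i\E r_i^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:erm}}\label{app:erm}

By rescaling neurons, $\mathcal F_{B,m}$ is exactly the set of width-$m$
networks with \emph{path norm} $\sum_j|a_j|\|w_j\|$ at most $B$. For a class
$\mathcal F$ on a set $\mathcal X$, let
\[
  \mathfrak R_n(\mathcal F)=\sup_{x_1,\dots,x_n\in\mathcal X}
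  \E_\sigma\sup_{f\in\mathcal F}\Bigl|\frac1n\sum_i\sigma_if(x_i)\Bigr|
\]
be its worst-case Rademacher complexity. We use three known results.
\begin{enumerate}
\item[(F1)] If the squared loss is at most $b$ on $\mathcal F$, then with
probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
\[
  \Risk(f)\le2\widehat\Risk(f)
  +C\bigl(\mathfrak R_n(\mathcal F)^2\log^3n+b\log(1/\delta)/n\bigr).
\]
This is~\cite[Theorem~1]{sst} followed by the arithmetic--geometric mean
inequality.
\item[(F2)] Two-layer ReLU networks with $W$ parameters have pseudodimension
$O(W\log W)$~\cite{bhlm}. A class bounded by $G_0$ with pseudodimension $D$ has
$\mathfrak R_n\lesssim G_0\sqrt{D/n}$, by~\cite[Theorem~2.6.7]{vw} and Dudley's
entropy integral.
\item[(F3)] On inputs of norm at most $R$,
$\mathfrak R_n(\mathcal F_{B,m})\le2BR/\sqrt n$. This follows from the
contraction principle; see~\cite[Appendix~B.2]{source}.
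\end{enumerate}

\begin{lemma}[An explicit approximant]\label{lem:approx}
For $J\ge C$, some $F\in\mathcal F_{KJ^2,K(2J+1)}$ has $\Risk(F)=O(1/J)$.
\end{lemma}

\begin{proof}
We use the cancellation construction of~\cite{source}. Apply
Lemma~\ref{lem:interp} with $J$ in place of $P$ and knots
$t_i=-\sqrt J+2i/\sqrt J$, $0\le i\le J$. Set
\[
  F(x)=\sum_c\Bigl[g(-\sqrt J)\phi(\ip{\mu_c}x)+\sum_{i=1}^J\sigma_i\bigl(
  \phi(\ip{v_c-t_{i-1}\mu_c}x)-\phi(\ip{v_c-t_i\mu_c}x)\bigr)\Bigr].
\]
The $c$th bracket equals $\widetilde g(\ip{v_c}z)$ on cluster $c$ and vanishes
on the others. The path norm is at most $K(G_0+2LJ\sqrt{1+J})\le KJ^2$.
\end{proof}

\begin{lemma}[An empty halfspace]\label{lem:halfspace}
Let $\ell=\log K$ and $n\le K^3/\ell^5$. There is $t_\star\in[1,2\sqrt\ell]$
with $\bar\Phi(t_\star+1/t_\star)\gtrsim\ell^2/K$ and the following property.
With probability tending to one, some unit vector $u$ satisfies
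$\ip u{z_i}\le t_\star$ for every sample in cluster~$1$.
\end{lemma}

\begin{proof}
Let $\bar\Phi(t)=\ell^2/K$, so that $1\le t\le\sqrt{2\ell}$, and put
$t_\star=(1+3/\ell)t$. Then $t_\star+1/t_\star\le t+7/t$, and Mills'
inequalities give $\bar\Phi(t+7/t)\gtrsim\bar\Phi(t)$.

With probability tending to one, cluster~$1$ contains at most $2K^2/\ell^5$
samples, all with $\|z_i\|\le(1+1/\ell)\sqrt K$. Fix such a sample and draw
$\xi\sim\mathcal N(0,I_K/K)$. \v Sid\'ak's inequality~\cite{sidak} states that
the centered Gaussian measure of an intersection of symmetric slabs is at least
the product of their measures. With $i$ ranging over cluster~$1$, it gives
\[
  \mathbb P\bigl(\max_i|\ip\xi{z_i}|\le(1+1/\ell)t\bigr)
  \ge(1-2\ell^2/K)^{2K^2/\ell^5}\ge e^{-8K/\ell^3}.
\]
The chi-squared lower tail gives
$\mathbb P(\|\xi\|<1-1/\ell)\le e^{-K/(4\ell^2)}$, which is smaller. So some
$\xi$ in all the slabs has $\|\xi\|\ge1-1/\ell$. Take $u=\xi/\|\xi\|$.
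\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
With $F$ from Lemma~\ref{lem:approx}, we have
$\widehat\Risk(\clip\widehat f_{\rm ERM})\le\widehat\Risk(\widehat f_{\rm ERM})
\le\widehat\Risk(F)$ and $\E\widehat\Risk(F)=O(1/J)$.

(a) The network has $O(JK^2)$ parameters. Clipping is monotone, so it does not
increase the pseudodimension. By (F2), the clipped class has
$\mathfrak R_n^2\lesssim JK^2\log(n)/n$. Apply (F1) with $b=4G_0^2$ and
$\delta=1/n$, and take expectations.

(b) Let $\mathcal X_0$ be the set of inputs with
$\|z\|\le\sqrt K+\sqrt{40\log n}$. Its complement has probability at most
$n^{-20}$, and $\|x\|\le R=O(\sqrt{K\log n})$ on it. Given that all training
inputs lie in $\mathcal X_0$, they are independent draws from the conditional
law. Apply (F1) and (F3) to that law, with $b=(BR+G_0)^2$ and $\delta=n^{-20}$:
\[
  \E_x\bigl[(\widehat f_{\rm ERM}-f^\star)^2\one_{\mathcal X_0}\bigr]
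  \le2\widehat\Risk(F)+CB^2K\log^4(n)/n .
\]
The event that this fails, or that a training or test input lies outside
$\mathcal X_0$, has probability at most $3n^{-19}$. The test loss never exceeds
$(B\|x\|+G_0)^2$, whose $L^2$ norm is $O(B^2K)=O(n^7)$. By Cauchy--Schwarz this
event contributes $O(n^{-2})$. Substitute $B=KJ^2$.

(c) For this link,
$f^\star(x)=\sum_c[\phi(\ip{v_c}x)-\phi(\ip{v_c-\mu_c}x)]$, a network of width
$2K$ and path norm less than $3K$. With $u,t_\star$ from
Lemma~\ref{lem:halfspace}, let
\[
  \psi(x)=\frac K{5t_\star}\Bigl[\phi(\ip{u-t_\star\mu_1}x)
  -\phi(\ip{u-(t_\star+1)\mu_1}x)\Bigr].
\]
Its path norm is at most $K(2t_\star+3)/(5t_\star)\le K$. It vanishes outside
cluster~$1$ and at every training input. So $f^\star+\psi\in\mathcal F_{B,m}$
has zero training error, while
\[
  \Risk(f^\star+\psi)=\frac K{25t_\star^2}\,\E\,g(G-t_\star)^2
  \ge\frac K{25t_\star^4}\,\bar\Phi(t_\star+1/t_\star)\gtrsim1 .\qedhere
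\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{lemma}[Diagonal of a Haar matrix]\label{lem:haar}
If $U$ is Haar distributed on $O(K)$ and $0<N_0\le K/64$, then
\[
  \log\E\prod_{c=1}^K(1-|U_{cc}|)^{-2N_0}\le K+16N_0^2 .
\]
\end{lemma}

\begin{proof}
Condition on fewer than $\lceil K/2\rceil$ columns other than the $c$th. The
$c$th column is then uniform on the unit sphere of a subspace of dimension
$D\in[K/2,K]$. So $|U_{cc}|$ is at most the absolute value of one coordinate on
that sphere. The density of such a coordinate is at most
$\sqrt{K/2\pi}\,(1-t^2)^{(D-3)/2}$. We have $(1-|t|)^{-1}\le e^{|t|}/(1-t^2)$
and $(D-3)/2-4N_0\ge K/8$. The conditional mean of $(1-|U_{cc}|)^{-4N_0}$ is
therefore at most
\[
  \sqrt{K/2\pi}\int_\R e^{4N_0|t|-Kt^2/8}\,dt\le4e^{32N_0^2/K}.
\]
Split the columns into two groups of size at most $\lceil K/2\rceil$ and apply
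Cauchy--Schwarz. Within each group, expose the columns one at a time. This
bounds the expectation by $(4e^{32N_0^2/K})^{K/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $n\le K^2/200$. Put $N_0=2n/K+\sqrt K\le K/64$, and let $n_c$ be
the number of samples in cluster $c$. Since $\E e^{n_c}\le e^{2n/K}$, we have
$\max_cn_c\le N_0$ except with probability $Ke^{-\sqrt K}\le K^{-1/2}$.
Condition on cluster labels $c_1,\dots,c_n$ with this property.

\emph{A noisy experiment.} Fix $\gamma\in(0,1)$. Suppose the learner observes
$z_i$ and $t_i=\gamma\ip{v_{c_i}}{z_i}+\sqrt{1-\gamma^2}\,\xi_i$, where the
$\xi_i$ are independent standard normals. Let $\mathbb P_0$ be the law under
which all $z_i$ and $t_i$ are independent standard Gaussians. By Mehler's
formula, the likelihood ratio given $V$ is
\[
  \mathsf L_V=\prod_i\sum_{r\ge0}\gamma^rh_r(\ip{v_{c_i}}{z_i})h_r(t_i).
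\]
For $V'\in O(K)$ put $\rho_c=\ip{v_c}{v_c'}$. By~\eqref{eq:hermite},
\[
  \E_0[\mathsf L_V\mathsf L_{V'}]=\prod_c(1-\gamma^2\rho_c)^{-n_c}
  \le W:=\prod_c(1-|\rho_c|)^{-N_0}.
\]

Let $V$ be the true matrix and $V'$ an independent draw from the posterior.
Write $\overline{\mathsf L}$ for the Haar average of $\mathsf L_V$. The joint
law of $V$, $V'$ and the observations has density
$\mathsf L_V\mathsf L_{V'}/\overline{\mathsf L}$ with respect to
$\mathrm{Haar}\otimes\mathrm{Haar}\otimes\mathbb P_0$. Put
$S=N_0\sum_c|\rho_c|$, so that $e^S\le W$. The quantity
$\E\log\overline{\mathsf L}$ is a relative entropy and hence nonnegative.
Jensen's inequality and Lemma~\ref{lem:haar}, applied to $V^\top V'$, give
\[
  \E S\le\E\log\bigl(e^S\overline{\mathsf L}\bigr)
  \le\log\E\bigl[e^S\overline{\mathsf L}\bigr]
  \le\log\E_{\mathrm{Haar}\otimes\mathrm{Haar}}W^2\le K+16N_0^2 .
\]
Therefore
\[
  \E\frac1K\sum_c|\rho_c|\le\frac1{N_0}+\frac{16N_0}K
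  \le\frac{32n}{K^2}+\frac{17}{\sqrt K}.
\]
The Bayes risk is half the expected squared distance between the targets of $V$
and $V'$. By~\eqref{eq:hermite} it equals
\begin{equation}\label{eq:bayes}
  \sum_{r\ge1}\hg_r^{\,2}\Bigl(1-\E\frac1K\sum_c\rho_c^r\Bigr)
  \ge\operatorname{Var}(g(G))\Bigl(1-\frac{32n}{K^2}-\frac{17}{\sqrt K}\Bigr).
\end{equation}

\emph{Removing the noise.} Fix the internal randomness of a rule for the
original problem, and suppose its expected risk is finite. Its prediction at
$x$ is a square-integrable function of $x$, the $z_i$ and the
$\ip{v_{c_i}}{z_i}$. It is therefore an $L^2$ limit of bounded continuous
functions of these variables. Evaluate such a function with $t_i$ in place of
$\ip{v_{c_i}}{z_i}$. Its expected risk is at least the right side
of~\eqref{eq:bayes}, and by dominated convergence this remains true at
$\gamma=1$. The bound passes to the $L^2$ limit. Averaging over the labels and
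the internal randomness proves the first claim.

Rotating the predictive block by $U$ maps the data distribution for $V$ to that
for $UV$. The expected risk of an equivariant rule thus does not depend on $V$,
which proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rfm}}\label{app:rfm}

For a predictor $f$, let $f_{c,r}=\E_z[f(e_c,z)h_r(\ip{v_c}z)]$.

\begin{lemma}[The clusters share one Hermite budget]\label{lem:budget}
For every kernel in Training Setup~3, every $f\in\mathcal H$ and every $r\ge1$,
\[
  \sum_{c=1}^K|f_{c,r}|^{2/r}\le2rQ\,\|f\|_{\mathcal H}^{2/r}.
\]
\end{lemma}

\begin{proof}
Let $z'$ be an independent copy of $z$. By the reproducing property,
$f_{c,r}^2\le\|f\|_{\mathcal H}^2\,\Xi_c$, where
\[
  \Xi_c=\E\bigl[\mathcal K((e_c,z),(e_c,z'))\,h_r(\ip{v_c}z)h_r(\ip{v_c}{z'})\bigr].
\]
Fix $l$ and let $S\succeq0$ be the predictive $K\times K$ block of $M_l$. The
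routing coordinates cancel in the difference of the two inputs. At scale $s$,
the integrand of the kernel is thus
\[
  e^{-s(z-z')^\top S(z-z')}=\E_\omega e^{\mathrm i\ip\omega{z-z'}},
  \qquad\omega\sim\mathcal N(0,2sS).
\]
We have $\E_z[e^{\mathrm i\ip\omega z}h_r(\ip{v_c}z)]
=(\mathrm i\ip\omega{v_c})^re^{-\|\omega\|^2/2}/\sqrt{r!}$. Hence
$\Xi_c=\sum_l\int\Xi_{c,l}(s)\,d\nu_l(s)$, with
\[
  \Xi_{c,l}(s)=\frac1{r!}\,\E_\omega\bigl[\ip\omega{v_c}^{2r}e^{-\|\omega\|^2}\bigr].
\]

Define
\[
  \Theta_s=4sS(I+4sS)^{-1},\qquad t_c(s)=v_c^\top\Theta_sv_c,\qquad
  \tau(s)=\operatorname{tr}\Theta_s=\sum_ct_c(s).
\]
Weighting the law of $\omega$ by $e^{-\|\omega\|^2}$ gives
$\det(I-\Theta_s)^{1/2}$ times the law $\mathcal N(0,\Theta_s/2)$. Therefore
\begin{equation}\label{eq:scale}
  \Xi_{c,l}(s)=\frac{(2r-1)!!}{2^rr!}\det(I-\Theta_s)^{1/2}\,t_c(s)^r
  \le\bigl(e^{-\tau(s)/(2r)}t_c(s)\bigr)^r .
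\end{equation}
The functions $t_c$ and $\tau$ are smooth and nondecreasing, and they vanish at
zero. So for every $s$,
\[
  e^{-\tau(s)/(2r)}t_c(s)\le p_{c,l}
  :=\int_0^\infty e^{-\tau(\sigma)/(2r)}t_c'(\sigma)\,d\sigma .
\]
These bounds do not depend on the scale, and they satisfy
\[
  \sum_cp_{c,l}=\int_0^\infty e^{-\tau(\sigma)/(2r)}\tau'(\sigma)\,d\sigma\le2r .
\]
The measures $\nu_l$ have total mass one, so~\eqref{eq:scale} gives
$\Xi_c^{1/r}\le\max_lp_{c,l}\le\sum_lp_{c,l}$. Sum over $c$.
\end{proof}

\begin{lemma}[Regularized fits have polynomial norm]\label{lem:norm}
Let $n\le K^A$ with $A\ge1$. With probability tending to one,
$\|\widehat f_{\rm Ker}\|_{\mathcal H}^2=O(K^{2A})$ simultaneously for all
kernels and ridges satisfying (i) or (ii) of Theorem~\ref{thm:rfm}.
\end{lemma}

\begin{proof}
With $\Gamma=\mathcal K(X,X)$, the squared norm is
$Y^\top\Gamma(\Gamma+\lambda I)^{-2}Y$. Under~(i) this is at most
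$nG_0^2/(4\lambda)=O(K^{2A})$.

Under~(ii) it is at most $nG_0^2/\lambda_{\min}(\Gamma)$. The Laplace kernel has
mixing measure $d\nu(s)=(4\pi)^{-1/2}s^{-3/2}e^{-1/(4s)}\,ds$. With probability
tending to one, $\|z_i-z_j\|\ge1$ for all $i\ne j$. For
$s\ge s_0=K^A\log(2n)$, the Gaussian Gram matrix at scale $s$ then has unit
diagonal and off-diagonal entries at most $1/(2n)$. It therefore dominates
$I/2$. The Gram matrices at other scales are positive semidefinite, so
$\lambda_{\min}(\Gamma)\ge\nu([s_0,\infty))/2\gtrsim s_0^{-1/2}$. Finally,
$n\sqrt{s_0}=O(K^{2A})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rfm}]
Let $E_r=\frac1K\sum_c(f_{c,r}-\hg_r)^2$. Bessel's inequality on each cluster
gives $\Risk(f)\ge\sum_rE_r$. For $r\ge2$ the map $t\mapsto|t|^{2/r}$ is
subadditive. Lemma~\ref{lem:budget} and Jensen's inequality then give
\[
  |\hg_r|^{2/r}\le\frac1K\sum_c|f_{c,r}|^{2/r}
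  +\frac1K\sum_c|f_{c,r}-\hg_r|^{2/r}
  \le\frac{2rQ}K\|f\|_{\mathcal H}^{2/r}+E_r^{1/r}.
\]
This proves~\eqref{eq:rfm}. The inequality is deterministic, so it applies to a
kernel chosen after the sample is seen.

On the event of Lemma~\ref{lem:norm},
$Q\|\widehat f_{\rm Ker}\|_{\mathcal H}^{2/r}/K=O(K^{2A/r-\delta})$. This tends
to zero for each fixed $r>2A/\delta$. Keep finitely many of these terms
in~\eqref{eq:rfm}, take expectations, and let $K\to\infty$. Letting the number
of terms grow gives the stated bound. It is positive because infinitely many
$\hg_r$ are nonzero.
\end{proof}

\end{document}
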